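# From 3 to 2 to 1: Fair $k$-Center in Doubling Metrics with Extra Centers and Relaxed Proportions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair $k$-center asks for a clustering of minimum radius in which every color makes up a prescribed share of every cluster. The best known polynomial-time ratio is 3, with a small additive violation of the shares. The known $(1+\varepsilon)$-approximations for low-dimensional inputs take time superpolynomial in $k$.

We give a deterministic algorithm of ratio $1+\varepsilon$ that opens at most $(1+\varepsilon)k$ centers and relaxes the shares by a factor $1\pm\varepsilon$, besides the usual additive term. For fixed $\varepsilon$ and doubling dimension, it runs in polynomial time for any $k$ and any number of overlapping colors. It has streaming and MapReduce versions and, with a larger additive term, a fully dynamic version whose update time is independent of $k$.

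We also find the exact thresholds when only additive violations are allowed, assuming P $\neq$ NP. With $(1+\varepsilon)k$ centers and small $\varepsilon$ the threshold is 2, already for two colors. With $k$ centers it is 3, already for a constant number of overlapping colors. Both lower bounds hold in $(\mathbb R^3,\ell_1)$.

## 1 INTRODUCTION

In the $k$-center problem, we choose $k$ centers from a set $S$ of $n$ points in a metric space and assign every point to a center, so that the longest assignment distance is as small as possible. When the points stand for people, one may also want each cluster to represent the protected groups adequately. In the model of [3, 5, 10], groups are colors, a point may have several of them, and the share of each color in each cluster must lie in a given interval.

Linear programming gives a 3-approximation for this problem, with a small additive violation of the intervals [3, 5, 19]. Ceccarello, Pietracaprina and Pucci [8] showed that on inputs of low doubling dimension the linear program can be solved on a small coreset. This gives fast sequential, streaming and MapReduce algorithms of ratio $3+\varepsilon$. Their work raises a natural question: how much *accuracy* can low dimension buy in polynomial time?

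The usual way to exploit low dimension is to cut the input into small pieces and solve each piece separately. Fairness gets in the way because it is not a local property. A surplus of one color can be passed along a chain of clusters and cancel a deficit arbitrarily far away. Solutions for neighboring pieces therefore need not fit together, and the algorithm of [22], which records the color counts crossing each cut, is superpolynomial in $k$.

### 1.1 Our contribution

We show that any constant relative slack in the shares makes the problem local, and we determine what is achievable without that slack. Let $D$ be the doubling dimension and $\Delta$ the largest number of colors of a point. All ratios compare with the best *exactly* fair clustering with $k$ centers.

- An algorithm of ratio $1+\varepsilon$ with $(1+\varepsilon)k$ centers, relative violation $\varepsilon$ and additive violation $4\Delta+3$. For fixed $D$ and $\varepsilon$, it is polynomial in all other parameters (Theorem 4.4).
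- Versions that take 2 streaming passes or 5 MapReduce rounds (Corollary 5.1). A fully dynamic version, for a doubling ambient space with a known range of distances, has additive violation $2^{O(D)}\Delta$ and update and query times independent of $k$ (Theorem 5.2).
- Without relative violation, ratios below 2 are NP-hard even with $(1+\delta_0)k$ centers, for an absolute constant $\delta_0>0$ and two disjoint colors (Theorem 6.2).
- Without relative violation and without extra centers, ratios below 3 are NP-hard for a constant number of overlapping colors (Theorem 7.5). Thus the ratio of [8] is optimal up to $\varepsilon$, even in constant doubling dimension.

Both lower bounds hold in $(\mathbb R^3,\ell_1)$ and tolerate additive violation $n^{1-\gamma}$ for any fixed $\gamma>0$. For small fixed $\varepsilon$, bounded $D$ and additive violation $4\Delta+3$, the infimum of the polynomial-time ratios is therefore as follows, unless P = NP.

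| Centers | Relative violation | Threshold | Upper bound | Lower bound |
|---|---|---|---|---|
| $k$ | $0$ | **3** | [3, 8, 19] | Theorem 7.5 |
| $(1+\varepsilon)k$ | $0$ | **2** | Proposition 4.5 | Theorem 6.2 |
| $(1+\varepsilon)k$ | $\varepsilon$ | **1** | Theorem 4.4 | trivial |

With $k$ centers and relative violation $\varepsilon$, ratios below 2 are NP-hard even without colors [14]. So neither of the two relaxations in Theorem 4.4 can be dropped. We leave open where between 2 and 3 this last case lies. Our running times are doubly exponential in a polynomial of $D$, and we make no claim of practicality.

**Structure of the paper.** Sections 2 and 3 cover earlier work and notation. Section 4 presents the approximation scheme, and Section 5 carries it to other models. Sections 6 and 7 prove the lower bounds. Two routine lemmas are proved in the appendix.

## 2 RELATED WORK

Chierichetti et al. [10] introduced fair clustering for two colors. Bercea et al. [5] allowed general intervals, Ahmadian et al. [1] studied upper bounds alone, and Bera et al. [3] allowed overlapping colors. Faster and distributed algorithms appear in [4, 8, 19].

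Better ratios are known at a cost superpolynomial in $k$. Goyal and Jaiswal [18] give a fixed-parameter 2-approximation. Wu et al., as reported in [22], obtain ratio $1+\varepsilon$ with additive violation one in doubling metrics, in time $(k/\varepsilon)^{O(k)}n^{O(1)}$. The closest work is by Kar, Roy and Sahu [22]. For a fixed number of disjoint colors in $\mathbb R^d$, they obtain ratio $1+\varepsilon$ with relative violation in time $(k/\varepsilon)^{O(k^{1-1/d}/\varepsilon)}n^{O(d)}$. These algorithms open only $k$ centers. Without colors, doubling metrics admit a scheme with $(1+\varepsilon)k$ centers [12] and dynamic algorithms with update time independent of $k$ [17].

Hardness of ratios below 3 is known for exactly fair assignment to *given* centers [5], for quotas on the colors of the *centers* [27], and for fair $k$-means [9]. None of these results covers our problem.

Our partition uses shifting [20] and ball carving [7]. Averaging local solutions of linear programs is known from distributed computing [15, 24], and Lipschitz partitions of unity are a standard tool in metric geometry [25]. We use them to join fair clusterings built on different integral sets of centers. The reductions borrow from the hardness of Steiner tree [6] and from the lifting of Sherali and Adams [26].

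## 3 PRELIMINARIES

Several points of $S$ may share a location. The doubling dimension of $S$ is at most $D$ if each ball in $S$ can be covered by $2^D$ balls of half its radius. We assume $D\ge1$ and $0<\varepsilon\le1/2$. An *$r$-net* of a set is a maximal subset with pairwise distances greater than $r$. Applying the definition repeatedly gives the following bound.

**FACT 3.1.** *For $s\le r$, a subset of a ball of radius $r$ with pairwise distances greater than $s$ has at most $(4r/s)^D$ points.*

Each point has at most $\Delta$ colors from a set $\Gamma$, and $m$ is the number of distinct color combinations. Each color $\ell$ has rational bounds $0\le\beta_\ell\le\alpha_\ell\le1$. We omit their encoding length from the complexity bounds.

An *item* $t$ has a location, a color combination and a positive integer weight $w(t)$. A point is an item of weight one. A *distribution* on a set $C$ of centers is a nonnegative matrix $z$ with $\sum_{c\in C}z(t,c)=w(t)$ for every item. Its *radius* is the largest $d(t,c)$ with $z(t,c)>0$. A *clustering* is an integral distribution of $S$ on some $C\subseteq S$.

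Let $z(c)$ be the sum of column $c$, and let $z_\ell(c)$ be the sum over the items of color $\ell$. We call $z$ *$(\eta,\lambda)$-fair* if, for all $c$ and $\ell$,

$$(1-\eta)\beta_\ell\, z(c)-\lambda\;\le\; z_\ell(c)\;\le\;(1+\eta)\alpha_\ell\, z(c)+\lambda .$$

Here $\eta$ is the relative violation and $\lambda$ the additive violation. *Fair* means $(0,0)$-fair. Nonnegative combinations of fair columns are fair.

Let $OPT_{fair}$ be the least radius of a fair clustering with at most $k$ centers. Our algorithmic guarantees assume that such a clustering exists. The optimum without fairness constraints is $OPT_{unf}\le OPT_{fair}$.

The next lemma is a form of the rounding used in [3, 4]. Appendix A gives a proof.

**LEMMA 3.2.** *A distribution $z$ can be turned, in deterministic polynomial time, into an integral distribution whose support is contained in that of $z$. Each $z(c)$ changes by at most 3 and each $z_\ell(c)$ by at most $4\Delta$. In particular, an $(\eta,0)$-fair distribution becomes $(\eta,4\Delta+3)$-fair.*

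We also use the coreset of [8, Sections 4–6].

**FACT 3.3.** *One can compute a set $T$ of at most $\theta=km\cdot O(1/\varepsilon)^D$ items located at points of $S$, and a color-preserving map $\pi:S\to T$ with $w(t)=|\pi^{-1}(t)|$ and $d(x,\pi(x))\le\varepsilon\,OPT_{unf}$. Computing $T$, and later expanding an integral distribution of $T$ into a clustering, can be done:*

- *sequentially, in time $O(n\theta)+\mathrm{poly}(\theta)$;*
- *in 2 passes with memory $O(\theta\log\Phi)+\mathrm{poly}(\theta)$, if the positive distances lie in a known range of ratio $\Phi$;*
- *in 5 MapReduce rounds on $p$ workers with local memory $O(n/p)+p\cdot\mathrm{poly}(\theta)$, where one worker holds $T$ in round 4.*

## 4 SEQUENTIAL ALGORITHM

The algorithm guesses the optimal radius $R$ of the coreset and performs three steps. It cuts the coreset into pieces of bounded diameter, solves a neighborhood of each piece optimally, and blends the resulting solutions. The local solutions need not agree where they overlap.

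**Algorithm 1: Local fair clustering**
```
compute the coreset (T, π)
for each distance R between items of T, in increasing order:
    build the net N and its q partitions              /* Step 1 */
    for each partition:
        find a smallest local solution of each piece  /* Step 2 */
        if all exist and have at most (1+ε)k centers in total:
            blend them into a distribution z          /* Step 3 */
            round z, expand it to S, and return the clustering
```

Call $R$ *admissible* if $T$ has a fair distribution of radius at most $R$ on at most $k$ of its locations. The guess $R=0$ is tested directly, so below $R>0$.

### 4.1 Step 1: Partitioning

Take an $\varepsilon R$-net $N$ of the locations of $T$, and move each item to a point of $N$ within distance $\varepsilon R$. Put $\rho=(1+2\varepsilon)R$. If $R$ is admissible, moving the centers too shows that the moved items have a fair distribution $z^*$ of radius at most $\rho$ on a set $C^*\subseteq N$ with $|C^*|\le k$.

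For an integer $\mu$, define

$$W=6\mu\rho/\varepsilon,\qquad H=W+2\rho,\qquad q=\lceil\mu^2/\varepsilon\rceil,\qquad L=3qH,$$

and let $Y=\{y_1,y_2,\dots\}$ be an $L$-net of $N$. We try $\mu=1,2,4,\dots$ until every point of $N$ has at most $\mu$ points of $Y$ within distance $2L$. By Fact 3.1 we stop with $\mu\le2\cdot8^D$, so $D$ need not be known.

For $0\le j<q$, let $r_j=L+3jH$. In the $j$-th partition, a point of $N$ belongs to the piece $P_i$ if $y_i$ is the first point of $Y$ within distance $r_j$ of it. Empty pieces are discarded. Let $\nu_j(v)$ be the number of pieces within distance $H$ of $v$.

**LEMMA 4.1.** *We have $\nu_j(v)\le\mu$ for all $j$ and all $v\in N$. For every $C^*\subseteq N$, some $j$ satisfies $\sum_{c\in C^*}\nu_j(c)\le(1+\varepsilon)|C^*|$.*

PROOF. If $d(v,P_i)\le H$, then $d(v,y_i)\le r_j+H\le2L$. This proves the first claim.

Suppose that no $y_i$ has $|d(v,y_i)-r_j|\le H$. Then all points within $H$ of $v$ are within $r_j$ of the same points of $Y$, so $\nu_j(v)=1$. Only the at most $\mu$ points $y_i$ within $2L$ of $v$ can satisfy this inequality. Each does so for at most one $j$, as the radii are $3H$ apart. Hence $\sum_j(\nu_j(v)-1)\le\mu^2\le\varepsilon q$. Sum over $C^*$ and average over $j$. □

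### 4.2 Step 2: Solving the pieces

A *local solution* for $P_i$ consists of a set $C_i\subseteq\{c\in N:d(c,P_i)\le H\}$ and numbers $z^i(t,c)\ge0$ such that:

1. $z^i(t,c)=0$ unless $c\in C_i$ and $d(t,c)\le\rho$;
2. every column of $z^i$ is fair;
3. $\sum_c z^i(t,c)=w(t)$ for every item with $d(t,P_i)\le W+\rho$.

For a given $C_i$, these conditions form a linear program. The candidate centers lie within $2L$ of $y_i$, so there are at most $(8L/\varepsilon R)^D=(2^D/\varepsilon)^{O(D)}$ of them. We find a local solution with the fewest centers by trying all subsets, whose number is at most

$$f(D,\varepsilon)=\exp\big((2^D/\varepsilon)^{O(D)}\big).$$

**LEMMA 4.2.** *If $R$ is admissible, then in some partition every piece has a local solution and $\sum_i|C_i|\le(1+\varepsilon)k$.*

PROOF. The columns of $z^*$ whose centers are within $H$ of $P_i$ form a local solution, because they include every column that serves an item within $W+\rho$ of $P_i$. By minimality, $\sum_i|C_i|\le\sum_{c\in C^*}\nu_j(c)$ in partition $j$. Apply Lemma 4.1. □

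### 4.3 Step 3: Blending

We let each local solution fade out with the distance from its piece. For $v\in N$, set

$$h_i(v)=\max\{0,\,1-d(v,P_i)/W\},\qquad h(v)=\sum_i h_i(v)\ge1 .$$

Then define

$$\tilde z(t,c)=\sum_i h_i(c)\,z^i(t,c),\qquad \kappa(t)=\frac1{w(t)}\sum_c\tilde z(t,c),\qquad z(t,c)=\frac{\tilde z(t,c)}{\kappa(t)} .$$

The factor $h_i(c)$ depends on the center and not on the item, so every column of $\tilde z$ is exactly fair. Dividing by $\kappa(t)$ restores the weights of the items. This does little harm because $\kappa$ is nearly constant within a column.

**LEMMA 4.3.** *The matrix $z$ is an $(\varepsilon,0)$-fair distribution of radius at most $\rho$ on $\bigcup_iC_i$.*

PROOF. Fix an item $t$ and a point $c_0\in N$ within $\rho$ of it. Let $I=\{i:d(t,P_i)\le W+\rho\}$. By Lemma 4.1, $|I|\le\mu$.

For $i\notin I$, the function $h_i$ vanishes at every point within $\rho$ of $t$. For $i\in I$, the numbers $z^i(t,c)/w(t)$ sum to one, and they are supported within $2\rho$ of $c_0$. Since $h_i$ is $(1/W)$-Lipschitz,

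$$|\kappa(t)-h(c_0)|\le\sum_{i\in I}\sum_c\frac{z^i(t,c)}{w(t)}\,|h_i(c)-h_i(c_0)|\le\frac{2\mu\rho}W=\frac\varepsilon3 .$$

Taking $c_0$ to be the location of $t$ shows that $\kappa(t)>0$. So $z$ is a distribution, and its radius is at most $\rho$.

Now fix a center $c$. Every item in its column has $\kappa(t)/h(c)\in[1-\varepsilon/3,\,1+\varepsilon/3]$. Passing from $\tilde z$ to $z$ thus multiplies the share of any color by a factor between $\frac{1-\varepsilon/3}{1+\varepsilon/3}\ge1-\varepsilon$ and $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$. □

### 4.4 Combining the steps

**THEOREM 4.4.** *For an input of doubling dimension $D$, one can deterministically compute an $(\varepsilon,4\Delta+3)$-fair clustering with at most $(1+\varepsilon)k$ centers and radius at most $(1+\varepsilon)OPT_{fair}$, in time*

$$nkm\cdot O(1/\varepsilon)^D+f(D,\varepsilon)\cdot\mathrm{poly}(k,m,|\Gamma|,\log n).$$

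PROOF. Apply $\pi$ to the points and centers of an optimal fair clustering. This shows that some guess $R^*\le(1+2\varepsilon)OPT_{fair}$ is admissible. By Lemma 4.2, Algorithm 1 stops at a guess $R\le R^*$. Lemmas 4.3 and 3.2 give the fairness guarantee. Undoing the moves to $N$ and to $T$ gives radius at most

$$\rho+\varepsilon R+\varepsilon\, OPT_{unf}\le(1+12\varepsilon)\,OPT_{fair}.$$

It remains to run the algorithm with $\varepsilon/12$. There are at most $\theta^2$ guesses, $q$ partitions per guess and $\theta$ pieces per partition, which gives the time bound. □

The upper bound for the middle row of our table follows by a known argument [3, 5, 12].

**PROPOSITION 4.5.** *For fixed $D$ and $\varepsilon$, a $(0,4\Delta+3)$-fair clustering with at most $(1+\varepsilon)k$ centers and radius at most $(2+\varepsilon)OPT_{fair}$ can be computed in polynomial time.*

PROOF. With trivial fairness bounds, Theorem 4.4 gives a set $C$ of at most $(1+\varepsilon)k$ centers within $(1+\varepsilon)OPT_{unf}$ of every point. Send each optimal fair cluster to the point of $C$ closest to its center. The result is fair and has radius at most $(2+\varepsilon)OPT_{fair}$. So it suffices to find a fair distribution on $C$ of least radius by linear programming, and to apply Lemma 3.2. □

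## 5 STREAMING, MAPREDUCE AND DYNAMIC ALGORITHMS

The main loop of Algorithm 1 reads only $T$ and needs polynomial space. Fact 3.3 therefore gives the following.

**COROLLARY 5.1.** *Let $M=\mathrm{poly}(\theta,|\Gamma|,\log n)$. A clustering with the guarantees of Theorem 4.4 can be computed in 2 passes with memory $O(\theta\log\Phi)+M$, given a range of ratio $\Phi$ containing the positive distances. It can also be computed in 5 MapReduce rounds on $p$ workers with local memory $O(n/p)+pM$.*

Since the pieces are solved independently, an update affects only a few of them.

**THEOREM 5.2.** *Suppose that the points come from a metric space of known doubling dimension $D$, whose positive distances lie in a known range $[d_{min},\Phi d_{min}]$. Given $k,\alpha,\beta,\varepsilon$, a deterministic data structure supports insertions, deletions, and queries for the center of a point, each in worst-case time $f(D,\varepsilon)\cdot\mathrm{poly}(m,|\Gamma|,\log n,\log\Phi)$.*

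*Whenever the current set has a fair clustering, the answers form an $(\varepsilon,2^{O(D)}\Delta)$-fair clustering with at most $(1+\varepsilon)k$ centers and radius at most $(1+\varepsilon)OPT_{fair}$.*

PROOF. Set $\mu=\lceil8^D\rceil$. Keep one structure for each guess $R=(1+\varepsilon)^id_{min}/10$, $i\ge0$, up to the first guess above $\Phi d_{min}$.

*Nets.* An inserted point is attached to a member of $N$ within $\varepsilon R$. If there is none, its location joins $N$. A member stays in $N$ as long as some point is attached to it. The set $Y$ is maintained from $N$ by the same rule with distance $L$, and is ordered by time of creation. Lemmas 4.1–4.3 use only the separation and covering properties of $N$ and $Y$, and these rules preserve both.

The points with the same attachment and the same color combination form an item, stored in a balanced search tree. We keep $N$ and $Y$ in navigating nets [23], which support updates and 2-approximate nearest neighbor queries in time $2^{O(D)}\mathrm{polylog}\,\Phi$. To list the members within distance $r=O(L)$ of a point, we extract approximate nearest neighbors until one is farther than $2r$, and then reinsert them. Fact 3.1 bounds their number.

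*Updates.* For each partition we store the local solutions, their total number of centers, and the number of infeasible pieces. The local problem of $P_i$ depends only on data within $4L$ of $y_i$. An update changes only data within $2L$ of the updated point. So only $2^{O(D)}$ local problems per partition must be solved again.

*Queries.* Use the least guess, and its first partition, that passes the test of Algorithm 1. Let $P$ be the piece containing the item of the query point. The rows of $z$ for the items in $P$ depend on $2^{O(D)}$ local solutions. Compute these rows and round them by Lemma 3.2, in a fixed order. The rank of the point within its item now determines a center $c\in N$, and we return the oldest current point attached to $c$.

A center receives items from at most $\mu$ pieces, so the additive violation is at most $\mu(4\Delta+3)$. The radius is at most $(1+4\varepsilon)R$. If $R$ is the first guess, this is below $d_{min}$ and the radius is zero. Otherwise $R\le(1+\varepsilon)OPT_{fair}$ by Lemma 4.2. Rescaling $\varepsilon$ completes the proof. □

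## 6 LOWER BOUND WITH EXTRA CENTERS

From now on, distances are $\ell_1$ distances in $\mathbb Z^3$, so the doubling dimension is bounded by an absolute constant. The symbols introduced in Section 4 are free for reuse. Both reductions need the following lemma, proved in Appendix B.

**LEMMA 6.1.** *Given a graph $G$ of maximum degree at most 6 and a constant $L_0$, one can compute in polynomial time an integer $L\ge L_0$ with $L\equiv4\pmod 6$, and a graph $\hat G$ on distinct points of $\mathbb Z^3$, such that:*

1. *$\hat G$ is obtained by replacing each edge of $G$ with a path of length $L$;*
2. *the graph distance and the $\ell_1$ distance of two vertices agree whenever either is at most 2.*

A fraction $1/3$ of the vertices of a path suffices to cover it with clusters of radius 1. Moving a color surplus along it takes a fraction $1/2$. Counting centers thus becomes a Steiner tree problem.

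**THEOREM 6.2.** *There is $\delta_0>0$ such that, for every fixed $\gamma\in(0,1)$, it is NP-hard to distinguish the following cases for inputs in $(\mathbb R^3,\ell_1)$ with two disjoint colors and all bounds equal to $1/2$:*

- *$OPT_{fair}\le1$;*
- *every $(0,n^{1-\gamma})$-fair clustering with at most $(1+\delta_0)k$ centers has radius at least 2.*

PROOF. For some $\delta_1\in(0,1)$, given a cubic graph $G_0$ on $\nu$ vertices and an integer $b\le\nu$, it is NP-hard to tell whether its minimum vertex cover has size at most $b$ or at least $b+\delta_1\nu$ [11].

*Construction.* Build $G$ from the vertices of $G_0$ by adding $s=5\nu/2$ *terminals*. Each edge of $G_0$ is replaced by a terminal adjacent to its two ends. Each vertex $v$ gets a terminal $r_v$ adjacent to it, and the $r_v$ are joined in a path. Then $G$ has $e=5\nu-1$ edges and maximum degree 4. A connected subgraph containing all terminals contains a vertex cover of $G_0$. Conversely, a vertex cover of size $b$ gives a tree with $s+b-1$ edges through all terminals.

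Take $\hat G$ from Lemma 6.1 with $L\ge108/\delta_1$, and set

$$k=\Big\lfloor L\Big(\frac e3+\frac{s+b-1}6\Big)\Big\rfloor+4\nu\le3L\nu .$$

Put $s\Lambda$ red and $s\Lambda$ blue points at every vertex of $\hat G$. Add $(s-1)\Lambda$ red points at one terminal, the root, and $\Lambda$ blue points at each other terminal. Since $n/\Lambda$ is polynomial in $\nu$, a polynomially large $\Lambda$ ensures $4kn^{1-\gamma}<\Lambda$.

*Small vertex cover.* Take a tree as above. Open a center at each vertex of $G$, at every second vertex of the paths of the tree, and at every third vertex of the other paths. This uses at most $k$ centers.

Send $\Lambda$ units of flow along the tree from the root to each other terminal. For each unit on an edge $u\to v$ of $\hat G$, pair a red point at $u$ with a blue point at $v$. By flow conservation, the remaining points at each vertex can be paired in place. Every pair is within distance 1 of a common center, so $OPT_{fair}\le1$.

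*Large vertex cover.* Consider a $(0,n^{1-\gamma})$-fair clustering with at most $2k$ centers and radius below 2. Its radius is then at most 1. Call an edge of $\hat G$ *live* if there is a center at one of its ends.

The points in a connected component of the live edges form a union of clusters. So their red and blue counts differ by at most $4kn^{1-\gamma}<\Lambda$. It follows that the component of the root contains every terminal, and at least $s+b+\delta_1\nu-1$ paths are entirely live.

An entirely live path has at least $L/2-1$ interior centers, and every path has at least $L/3-1$. The number of centers is therefore at least

$$k+L\delta_1\nu/6-9\nu\;\ge\; k+L\delta_1\nu/12\;\ge\;(1+\delta_1/36)\,k .$$

The theorem follows with $\delta_0=\delta_1/40$. □

## 7 LOWER BOUND WITH $k$ CENTERS

Let $N[v]$ be the closed neighborhood of a vertex $v$, and write $x[v]=\sum_{u\in N[v]}x_u$. A *perfect code* is a 0/1 vector with $x[v]=1$ for all $v$.

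Our colors will force every cluster of radius 2 to be, approximately, a mixture of closed neighborhoods that contain its center. A clustering then gives a fractional perfect code, and its centers dominate each vertex of substantial weight exactly once. The difficulty is that nothing is guaranteed at the other vertices. We therefore build a graph in which every fractional code either reveals a solution directly, or spreads its weight over a gadget in which the centers reveal one.

We reduce from three-dimensional matching. An instance $I$ has three parts of $\nu$ elements each, and a set of triples with one element in each part. Deciding whether it has a perfect matching is NP-hard even when every element lies in between one and three triples [16].

### 7.1 Step 1: The graph

**An extended instance.** Write the elements of part $a\in\mathbb Z_3$ as $e^a_i$, $i\in\mathbb Z_\nu$. Form $I^+$ by adding elements $g^a_i,p^a_i,q^a_i$ to parts $a,a+1,a+2$, respectively. The three elements $g^a_0$ are the *ports*. There are two kinds of triples.

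- The *default* triples are all $\{e^a_i,p^a_i,q^a_i\}$, and $\{g^0_i,g^1_i,g^2_i\}$ for $i\ne0$. They partition the elements other than the ports.
- The *active* triples are those of $I$ and all $\{g^a_i,p^a_i,q^a_{i+1}\}$.

**LEMMA 7.1.** *If $I$ has a perfect matching, then $I^+$ has one made of active triples. If $I^+$ has any perfect matching, then so does $I$.*

PROOF. For the first claim, add all the new active triples. For the second, the port $g^a_0$ forces the triple $\{g^a_0,p^a_0,q^a_1\}$. Then $p^a_1$ forces $\{g^a_1,p^a_1,q^a_2\}$, and so on. Hence the elements $e^a_i$ are covered by triples of $I$. □

**A linear system.** For each sequence $\sigma$ of one, two or three triples of $I$, take two variables $X_\sigma$ and $\bar X_\sigma$. Let $U_\sigma$ be the sum of $\bar X_{\sigma'}$ over the nonempty prefixes $\sigma'$ of $\sigma$, including $\sigma$ itself. Put $U_\emptyset=0$ and $X_\emptyset=1$. With $j$ ranging over the triples of $I$, the equations are

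$$U_\sigma+X_\sigma=1\qquad(1\le|\sigma|\le3),\tag{1}$$

$$U_\sigma+\sum_{j\ni e}X_{\sigma j}=1\qquad(0\le|\sigma|\le2,\ e\text{ an element of }I).\tag{2}$$

A perfect matching of $I$ gives a 0/1 solution: let $X_\sigma=1$ exactly when all triples of $\sigma$ are in the matching, and let $\bar X_{\sigma j}=X_\sigma-X_{\sigma j}$.

**Rings and checkers.** A *ring* is a cycle whose length is a multiple of 3. Its vertices have *phases* $0,1,2,0,1,2,\dots$ in cyclic order. A *checker* is a new vertex adjacent to specified vertices. Each attachment to a ring uses a fresh ring vertex, and rings are made long enough for this.

The graph $G$ has one ring for each variable. For each equation in (1) and (2), it has a checker attached at phase 0 to the rings of the variables in that equation.

**Blocks.** For each $\sigma$ of length 3, name the four variables in (1) $\xi_a$, $a\in\mathbb Z_4$, and add the following *block* to $G$.

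1. Add four *control rings* $Z_a$. For each $a$ and each $i\in\{0,1\}$, add a checker attached to $Z_a$ at phase $i$, and to the rings of the three variables $\xi_b$, $b\ne a+i$, at phase 0.
2. Add four copies of $I^+$, indexed by $z\in\mathbb Z_4$. In copy $z$, the three parts receive the three *labels* in $\mathbb Z_4\setminus\{z\}$. Each element and each active triple is a vertex.
3. Within a copy, turn each default triple into a triangle and join each active triple to its three elements. Also join any two active triples that share their element in the first part.
4. Join the port labeled $a$ in copy $z$ to the port labeled $b$ in copy $z'$ whenever $a,b,z,z'$ are all distinct. The twelve ports then form three 4-cycles.
5. For each element vertex with label $a$, add a checker attached to it and to the three control rings $Z_b$, $b\ne a$, at phase 0.

An element labeled $a$ in copy $z$ has exactly two element neighbors. Their labels are the two values outside $\{a,z\}$. The maximum degree of $G$ is at most 6, and every vertex other than a checker has degree at least 2.

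Take $\hat G$ from Lemma 6.1. Let $t$ be its number of vertices, and let $Q$ be the set of its vertices other than the checkers.

**LEMMA 7.2.** *If $I$ has a perfect matching, then $\hat G$ has a perfect code supported in $Q$.*

PROOF. We first construct a code in $G$ from the 0/1 solution above. On the ring of a variable, select phase 0 if its value is 1, and phase 2 otherwise.

In each block, exactly one variable $\xi_{a^*}$ equals 1. On $Z_a$, select phase 0 if $a=a^*$, phase 1 if $a+1=a^*$, and phase 2 otherwise. Select all elements labeled $a^*$. In copy $a^*$, select the active triples of a perfect matching of $I^+$.

Ring vertices and checkers are dominated exactly once by construction. In a copy $z\ne a^*$, every vertex is dominated by exactly one element labeled $a^*$. In copy $a^*$, no vertex is dominated by such an element. There, each element is dominated by its matching triple, and each active triple by the matching triple through its first element.

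Finally, let $u=v_0,\dots,v_L=w$ be the path replacing an edge $uw$, and recall that $L\equiv1\pmod3$. Extend the code by

$$x_{v_i}=x_u,\quad x_w,\quad 1-x_u-x_w\qquad\text{for } i\equiv0,\ 1,\ 2\pmod 3,\text{ respectively.}\tag{3}$$

All equations $x[v]=1$ then hold in $\hat G$. □

By linear programming, find $x^\circ\ge0$ with $x^\circ[v]=1$ throughout $\hat G$, and let $k_0=\sum_vx^\circ_v\le t$. Every vector $x$ satisfies

$$\sum_sx_s=\sum_sx_s\,x^\circ[s]=\sum_vx^\circ_v\,x[v].\tag{4}$$

So every perfect code has size $k_0$. If $x^\circ$ does not exist or $k_0$ is not an integer, then $I$ has no perfect matching. We assume otherwise.

### 7.2 Step 2: Points and colors

For a vertex $c$ of $\hat G$, let $B_c$ be the set of vertices within distance 2 of $c$. Let $K_c\subseteq\mathbb R^{B_c}$ be the cone generated by the indicator vectors of the sets $N[s]$ with $s\in N[c]\cap Q$.

Up to renaming coordinates, only finitely many such cones exist. Hence there is an absolute integer constant $A$ with two properties.

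- Each $K_c$ is defined by $A$ inequalities $\langle a_{c,i},g\rangle\le0$, with integer coefficients in $[-A,A]$.
- A vector that violates each inequality by at most $\zeta$ is within $\ell_\infty$ distance $A\zeta$ of $K_c$. This is Hoffman's error bound for linear systems [21].

For each residue $r\in\mathbb Z_6^3$ and each $i\le A$, define a *test* $a$ on the vertices of $\hat G$. It equals $a_{c,i}$ on $B_c$ for every vertex $c\equiv r \pmod 6$, and equals $-6A$ elsewhere. These balls are disjoint and pairwise nonadjacent. Every test satisfies

$$a[s]\le0\qquad\text{for all }s\in Q.\tag{5}$$

To see this, suppose first that $N[s]$ contains a vertex outside the balls. That vertex contributes $-6A$, and the at most six others contribute at most $A$ each. Otherwise $N[s]$ lies in a single ball $B_c$. As $s$ has degree at least 2 and $\hat G$ has girth greater than 6, this forces $s\in N[c]$. The indicator of $N[s]$ is then in $K_c$, which gives (5).

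At each vertex, place $\Lambda$ points of each of $12A$ *types*. There are two kinds of colors.

- For each residue $r$ and each set $J$ of $6A$ types, one color consists of the types in $J$ at vertices congruent to $r$, and of the types $1,\dots,6A$ at all other vertices. Its bounds are $\alpha=\beta=1/2$.
- For each test $a$, one color consists of the types $1,\dots,6A+a(v)$ at each vertex $v$. Its bounds are $\alpha=1/2$ and $\beta=0$.

The number of colors is an absolute constant. By (5), the points in $N[s]$ form a fair cluster for every $s\in Q$. So if $I$ has a perfect matching, Lemma 7.2 gives a fair clustering of radius 1 with $k_0$ centers.

### 7.3 Step 3: Decoding a clustering

Consider a $(0,\tau\Lambda)$-fair clustering of radius below 3 with at most $k_0$ centers. Let $y_v$ be the number of its centers at $v$.

Write $u\lesssim u'$ for $u\le u'+t^{O(1)}\tau$, with an absolute constant in the exponent. Write $u\approx u'$ if this holds in both directions. We assume $\tau\le t^{-c_1}$ for a sufficiently large absolute constant $c_1$.

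**LEMMA 7.3.** *There is $x\ge0$ supported in $Q$ such that $x[v]\approx1$ at every vertex of $\hat G$, and $y[s]=1$ whenever $x_s\ge1/200$.*

PROOF. A cluster centered at $c$ lies in $B_c$. Let $\Lambda g(v)$ be the number of its points of type 1 at $v$.

The vertices of $B_c$ have distinct residues. Compare two colors of the first kind, for the residue of $v$, whose sets $J$ differ by exchanging two types. This shows that the cluster's counts of any two types at $v$ differ by at most $2\tau\Lambda$. The colors of the second kind then give $\langle a_{c,i},g\rangle\lesssim0$ for all $i$. By the error bound, $g$ is approximately a nonnegative combination of the indicators of $N[s]$, $s\in N[c]\cap Q$.

Let $x$ be the sum of the coefficient vectors over all clusters. Every point is assigned once, so $x[v]\approx1$. Also, $x_s>0$ implies $y[s]\ge1$. By (4), $\sum_sx_s\approx k_0$, while

$$\sum_sx_s\,y[s]=\sum_cy_c\,x[c]\lesssim k_0 .$$

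Thus $\sum_sx_s(y[s]-1)\lesssim0$. Every term is nonnegative and $y[s]$ is an integer, so the claim follows. □

**LEMMA 7.4.** *If such a clustering exists, then $I$ has a perfect matching.*

PROOF. Suppose that $I$ has none, and take $x$ from Lemma 7.3.

*The linear system holds approximately.* Subtracting the equations at consecutive vertices of a path shows that (3) holds approximately. So the restriction of $x$ to $G$ satisfies $x[v]\approx1$ in $G$. As $x$ vanishes on checkers, it is approximately constant on each phase of a ring, and the three phase values have sum approximately 1. Give each variable the value of $x$ at a phase-0 vertex of its ring. The checkers then enforce (1) and (2) approximately, which gives

$$\sum_{j\ni e}X_{\sigma j}\approx X_\sigma,\qquad\bar X_{\sigma j}\approx X_\sigma-X_{\sigma j}.$$

*Some block has four large variables.* Let $|\sigma|\le2$ and $X_\sigma\ge1/25$. Suppose that no ratio $X_{\sigma j}/X_\sigma$ lies in $[1/5,4/5]$. An element lies in at most three triples, whose ratios sum to approximately 1, so exactly one of them exceeds $4/5$. These triples would form a perfect matching. Hence some ratio lies in $[1/5,4/5]$.

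Extend the empty sequence three times in this way. We reach a block with $\xi_a\gtrsim1/125$ for all $a$, and we work in this block from now on.

*The centers satisfy the equations of $G$ in this block.* Its checkers force the phases of $Z_a$ to have values approximately $\xi_a$, $\xi_{a+1}$ and $\xi_{a+2}+\xi_{a+3}$. They also force each element labeled $a$ to have value approximately $\xi_a$.

Let $u$ be an element vertex or a vertex of a control ring. Then $u$ and at least two of its neighbors in $G$ have value $\gtrsim1/125$. Consider the path $u=v_0,\dots,v_L=w$ to any neighbor $w$. The quantity $1-x_u-x_w$ is approximately the total value of the other neighbors of $u$. By (3), $x_{v_i}\ge1/200$ for $i\equiv0,2\pmod3$, so $y[v_i]=1$ at these vertices.

Subtracting the equations at $v_i$ and $v_{i+1}$ for $i\equiv2\pmod 3$ gives $y_{v_1}=y_{v_4}=\dots=y_w$. Therefore the restriction of $y$ to $G$ satisfies $y[u]=1$ in $G$.

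*No checker of the block is a center.* Sum the equations $y[u]=1$ over one phase of $Z_a$. The result says that $|Z_a|/3$ equals the total of $y$ on $Z_a$ plus its total on the checkers attached at that phase. No checker is attached at phase 2. Hence $y$ vanishes on all checkers attached to control rings, including all checkers adjacent to element vertices.

*The centers give a matching.* A 4-cycle has no perfect code, so some port is not dominated by a port. It must be dominated by an active triple of its own copy. In that copy, take the active triples with $y=1$ and the default triples containing a vertex with $y=1$. Every element is dominated exactly once, so these triples are disjoint. They cover the chosen port and every element that is not a port.

Thus they cover one part completely. The parts have equal size, so they form a perfect matching of $I^+$. By Lemma 7.1, this is a contradiction. □

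### 7.4 Combining the steps

**THEOREM 7.5.** *For every fixed $\gamma\in(0,1)$, it is NP-hard to distinguish the following cases for inputs in $(\mathbb R^3,\ell_1)$ with an absolute constant number of overlapping colors:*

- *$OPT_{fair}\le1$;*
- *every $(0,n^{1-\gamma})$-fair clustering with at most $k+k^{1-\gamma}$ centers has radius at least 3.*

PROOF. Take $h=t^{\lceil1/\gamma\rceil}$ translates of the instance, at mutual distance at least 3, and set $k=hk_0$. Points keep their colors. If $I$ has a perfect matching, then $OPT_{fair}\le1$.

Conversely, consider a $(0,n^{1-\gamma})$-fair clustering of radius below 3 with at most $k+k^{1-\gamma}$ centers. No cluster meets two translates. Since $k^{1-\gamma}\le(ht)^{1-\gamma}<h$, some translate has at most $k_0$ centers. Moreover, $n=12Aht\Lambda$, so

$$\tau=n^{1-\gamma}/\Lambda\le12Aht\,\Lambda^{-\gamma}.$$

For fixed $\gamma$, a polynomially large $\Lambda$ makes this at most $t^{-c_1}$. By Lemma 7.4, $I$ has a perfect matching. □

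## A PROOF OF LEMMA 3.2

We follow the method of Beck and Fiala [2]. Call an entry of $z$ *floating* if it is not an integer, and suppose that $F>0$ entries float. Hold the integral entries fixed, together with the following sums:

- each row sum that contains a floating entry, and hence at least two;
- each sum $z(c)$ that contains at least 4 floating entries;
- each sum $z_\ell(c)$ that contains at least $4\Delta+1$ floating entries.

These are at most $F/2+F/4+\Delta F/(4\Delta+1)<F$ linear conditions on the floating entries. Move in a nonzero direction that preserves them until some entry first reaches an integer, and repeat.

Each entry stays between its original floor and ceiling. A sum $z(c)$ can change only once it has at most 3 floating entries, and a sum $z_\ell(c)$ only once it has at most $4\Delta$. This gives the two bounds. The fairness claim follows, since an upper constraint with $(1+\eta)\alpha_\ell>1$ always holds. □

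## B PROOF OF LEMMA 6.1

A graph of maximum degree 6 can be drawn in $\mathbb Z^3$, in polynomial time, with its edges as grid paths of polynomial length that meet only at common endpoints [13]. Let $b$ bound these lengths. Scale the drawing by a multiple $s$ of 10 with $s\ge\max\{1000b,L_0\}$. All path lengths are now even. Choose $L\equiv4\pmod6$ in $[sb+6,\,sb+11]$.

On each path, choose one scaled unit segment and the cube of side $2s/5$ around its midpoint. Each cube is at distance at least $s/10$ from the other cubes and from all other segments.

Inside the cube, replace parts of the segment with rectangular detours in one plane. The detours have width 3, are spaced 3 apart, and have integer heights between 3 and $s/5$. There is room for at least $s/20$ of them, and each adds twice its height to the length. We can therefore add any even length between 6 and $s^2/50$, which suffices to bring every path to length exactly $L$.

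All straight segments now have length at least 3, and segments without a common endpoint are at distance at least 3. On a single segment, or on two segments with a common endpoint, the $\ell_1$ distance equals the distance along the drawing. This proves the second property. □
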